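# Identification of undetected cases in the SAILR epidemic model by scheduling the detection rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the SAILR model with permanent immunity, known progression and recovery rates, and unknown time-dependent transmission rates. The isolated and recovered classes are measured only at times $0$ and $T$. We ask whether the two detection rates can be varied in time, within $[0,1]$, so that these data determine the undetected asymptomatic and symptomatic classes $A$ and $I$.

With constant detection rates, none of $A(0),I(0),A(T),I(T)$ is determined. For every $T$ we give an explicit schedule which determines $I(T)$ exactly, and another which determines $I(0)$. No schedule determines $A(0)$, $A(T)$, or two of the four numbers.

If the incidence has a known bound, the undetected classes recover at rates at most $1$, and the final data have an error $\delta\to0$, then the best worst-case error is of order $\delta$ for $I$ and $\sqrt\delta$ for $A$. We compute the sharp constant for three of the four numbers and bound it for the fourth. For $A(T)$, and for $I(T)$ under an explicit condition on $T$, continuous observation gives no asymptotic improvement.

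In a finite population with Markovian progression and an arbitrary infection mechanism, a suitable schedule makes a multiple of the number of confirmed cases an unbiased estimator of $I(T)$. For the normalized quadratic risk, it is asymptotically minimax over all schedules and all estimators based on the confirmed cases.

## 1 Introduction

Testing removes infectious people from circulation, and it also produces the data from which the undetected cases must be inferred. Marinoschi [1] studied both aspects in a five-compartment model for SARS-CoV-2. She first fitted the initial undetected classes and a time-dependent transmission rate to two measurements of the isolated and recovered classes, by regularized least squares. She then used two constant detection rates as controls to reduce the infection. For both problems she obtained minimizers and necessary optimality conditions.

Here we reverse the order of the two steps. We ask whether the controls can be chosen so that the two measurements determine the undetected classes, whatever the transmission rates are.

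Identifiability of unreported cases is usually studied for constant coefficients and continuous observations; see [2], [3] and the survey [4]. A free time-dependent transmission rate can reproduce a very large class of epidemic curves, as shown in [5]. With continuous observations, the incidence can be treated as an unknown input and eliminated by a change of variables. This idea comes from observer theory [6] and was applied to malaria in [7]. The resulting observers integrate the whole output curve, so they cannot be used with two measurements. Time-dependent testing for containment, combined with serology for state estimation, is studied in [8]. Unbiased prevalence estimators for repeated testing programs are constructed in [9], [10] by weighting individual test results.

We also eliminate the incidence, but we let the detection rates supply the weights, so that the isolated class itself performs the integration. In this respect the rates resemble the modulating functions of [11]. To our knowledge this design problem has not been considered before. We solve its exact version and find the best accuracy that a schedule can achieve.

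### 1.1 Mathematical model

The fractions of susceptible, undetected asymptomatic, undetected symptomatic, isolated and recovered individuals satisfy the system of [1], taken here without loss of immunity:
$$S'=-j,\qquad A'=j-k_1A,\qquad j=S(\beta_AA+\beta_II),\tag{1.1}$$
$$I'=\sigma A-k_2I,\qquad L'=l_AA+l_II-\mu_LL,\tag{1.2}$$
$$R'=\mu_AA+\mu_II+\mu_LL,\tag{1.3}$$
a.e. on $(0,T)$, where
$$k_1=\sigma+\mu_A+l_A,\qquad k_2=\mu_I+l_I.$$
The constants $\sigma,\mu_A,\mu_I,\mu_L$ are positive and known. The function $j$ is the incidence.

A *schedule* is a measurable map $u=(l_A,l_I):[0,T]\to[0,1]^2$, chosen in advance. The values $L_0,R_0\ge0$ are known, and $N_0:=1-L_0-R_0>0$. By a *solution* we mean a solution of (1.1)–(1.3) for some nonnegative $\beta_A,\beta_I\in L^\infty(0,T)$ and some nonnegative $S_0,A_0,I_0$ with sum $N_0$. We call it *interior* if $S_0,A_0,I_0>0$ and $\operatorname{ess\,inf}\beta_I>0$.

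### 1.2 Problem statement

The quantities to be identified have the form
$$Q=c_1A_0+c_2I_0+c_3A(T)+c_4I(T),\qquad c\in\mathbb R^4.\tag{1.4}$$
A schedule *determines* $Q$ if any two solutions with the same $L(T)$ and $R(T)$ have the same $Q$.

**Problem $(D_0)$.** Find which quantities can be determined, and by which schedules.

For inexact data we fix a bound $B$ on the incidence and assume
$$\mu_A\le1,\qquad\mu_I\le1,\qquad 0<BT<N_0.\tag{1.5}$$
The first two conditions say that these recovery rates do not exceed the largest detection rate. For $\delta\ge0$ put
$$E_\delta(Q;u)=\inf_{\phi:\mathbb R^2\to\mathbb R}\ \sup\,|Q-\phi(y)|.$$
The supremum is taken over all solutions with $j\le B$ and all $y$ with $|y_1-L(T)|\le\delta$ and $|y_2-R(T)|\le\delta$.

**Problem $(D_\delta)$.** Find the behavior of $E_\delta(Q):=\inf_uE_\delta(Q;u)$ as $\delta\to0$.

For comparison, let $E^{\rm cont}_\delta(Q)$ be defined in the same way when $y$ is a pair of functions within $\delta$ of $L$ and $R$ on the whole of $[0,T]$. Clearly $E^{\rm cont}_\delta(Q)\le E_\delta(Q)$.

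Problem $(D_0)$ is treated in Section 2. Proposition 2.2 gives a criterion in terms of a dual system, Theorems 2.3 and 2.4 give the schedules, and Theorem 2.7 shows what is impossible. In Section 3, Theorem 3.3 gives the asymptotics for $(D_\delta)$, Theorem 3.4 compares them with continuous observation, and Theorem 3.5 shows that two independent quantities cannot both be recovered to arbitrary accuracy. Section 4 concerns a finite population, and Section 5 discusses the results and their limits.

## 2 Problem $(D_0)$

For a fixed schedule, $(A,I,L,R)$ is an affine function of $(A_0,I_0,j)$. An increment $z=(a_0,i_0,h)\in Z:=\mathbb R^2\times L^\infty(0,T)$ of the latter produces the increment $(a,i,\ell,r)$ given by
$$a'=h-k_1a,\quad i'=\sigma a-k_2i,\quad \ell'=l_Aa+l_Ii-\mu_L\ell,\quad r'=\mu_Aa+\mu_Ii+\mu_L\ell,\tag{2.1}$$
with initial value $(a_0,i_0,0,0)$. We write $Q(z)$ for the increment of $Q$ and set
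$$\mathcal N_u=\{z\in Z;\ \ell(T)=r(T)=0\}.$$

**Lemma 2.1.** *Adding a sufficiently small $z\in Z$ to an interior solution gives a solution with the same $\beta_A$.*

**Proof.** As in [5], we solve for the transmission rate. Denote the perturbed functions by tildes and set
$$\tilde S(t)=N_0-\tilde A_0-\tilde I_0-\int_0^t\tilde j\,ds,\qquad \tilde\beta_I=\frac{\tilde j-\beta_A\tilde S\tilde A}{\tilde S\tilde I}.$$
The functions $S,A,I$ have positive lower bounds on $[0,T]$. Hence $\tilde\beta_I\to\beta_I$ in $L^\infty$ as $z\to0$, and $\tilde S,\tilde A,\tilde I,\tilde\beta_I$ are positive for small $z$. $\square$

### 2.1 The dual system

Let $q=(q_A,q_I,q_L,q_R)$ solve
$$\begin{aligned}q_A'&=k_1q_A-\sigma q_I-l_Aq_L-\mu_Aq_R,\\ q_I'&=k_2q_I-l_Iq_L-\mu_Iq_R,\\ q_L'&=\mu_L(q_L-q_R),\qquad q_R'=0.\end{aligned}\tag{2.2}$$
This system does not involve the transmission rates. Differentiation gives
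$$(q_AA+q_II+q_LL+q_RR)'=q_Aj.\tag{2.3}$$
We call $q$ *silent* if $q_A\equiv0$. The first equation of (2.2) then reads
$$\sigma q_I+\mu_Aq_R=-l_Aq_L\quad\text{a.e.},\tag{2.4}$$
and (2.3) is a conservation law valid for every incidence.

For $c\in\mathbb R^4$ and $w\in\mathbb R^2$, let $q$ be the dual solution with $q(T)=(c_3,c_4,w_1,w_2)$. Define the linear map
$$\Lambda_u(c,w)=\big(c_1+q_A(0),\ c_2+q_I(0),\ q_A\big)\in\mathbb R^2\times L^1(0,T).$$
Identity (2.3), applied to (2.1), yields
$$Q(z)+w_1\ell(T)+w_2r(T)=(c_1+q_A(0))a_0+(c_2+q_I(0))i_0+\int_0^Tq_Ah\,dt.\tag{2.5}$$

**Proposition 2.2.** *The following are equivalent:*

(i) *the schedule $u$ determines $Q$;*

(ii) *$Q(z)=0$ for all $z\in\mathcal N_u$;*

(iii) *$c_1=c_3=0$, and there is a silent solution with $q_I(0)=-c_2$ and $q_I(T)=c_4$.*

*In this case*
$$Q=q_L(0)L_0+q_RR_0-q_L(T)L(T)-q_RR(T).\tag{2.6}$$

**Proof.** Lemma 2.1 shows that (i) implies (ii). If (ii) holds, the linear form $Q(z)$ is a combination of $\ell(T)$ and $r(T)$. Thus, for some $w$, the left side of (2.5) vanishes on $Z$. This means $\Lambda_u(c,w)=0$, which is (iii). Finally, (iii) and (2.3) give (2.6), and hence (i). $\square$

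### 2.2 Two identifying schedules

Put
$$P(t)=\int_0^te^{(1+\mu_I-\mu_L)s}\,ds.$$

**Theorem 2.3.** *Suppose that a schedule satisfies $l_A=\sigma p$, where*
$$p'=(\mu_I+l_I-\mu_L)p+l_I,\qquad p(0)=0.\tag{2.7}$$
*Then every solution satisfies*
$$L(t)=L_0e^{-\mu_Lt}+p(t)I(t),\qquad t\in[0,T].\tag{2.8}$$
*In particular, if $0<\tau\le T$ and $\sigma P(\tau)\le1$, the schedule*
$$u=0\ \text{ on }[0,T-\tau),\qquad l_I=1,\quad l_A(t)=\sigma P(t-T+\tau)\ \text{ on }[T-\tau,T]\tag{2.9}$$
*determines $I(T)$, and $I(T)=(L(T)-L_0e^{-\mu_LT})/P(\tau)$.*

**Proof.** By (1.2), the function $W=L-pI$ satisfies
$$W'=-\mu_LW+(l_A-\sigma p)A+\big(l_I+(k_2-\mu_L)p-p'\big)I=-\mu_LW,$$
and $W(0)=L_0$. For (2.9), the solution of (2.7) is $p(t)=P((t-T+\tau)^+)$. $\square$

The next schedule recovers the initial symptomatic class by testing only asymptomatic individuals.

**Theorem 2.4.** *Let $d(t)=1-e^{-\mu_I(T-t)}$ and $b=1+\mu_A+\sigma d(0)$. Then*
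$$l_I=0,\qquad l_A(t)=\frac{\mu_A+\sigma d(t)}{be^{\mu_Lt}-1}\tag{2.10}$$
*is a schedule, and under it every solution satisfies*
$$I_0=\frac{R(T)-R_0+(b-1)L_0-(be^{\mu_LT}-1)L(T)}{1-e^{-\mu_IT}}.\tag{2.11}$$

**Proof.** The function $l_A$ is positive and decreasing, with $l_A(0)=1$. Since $d'=\mu_I(d-1)$, the vector $q=(0,\,d,\,1-be^{\mu_Lt},\,1)$ solves (2.2). We integrate (2.3) and use $d(T)=0$. $\square$

**Remark 2.5.** The proof of Theorem 2.3 uses only (1.2), and it allows $\mu_L=0$. Thus (2.8) persists with loss of immunity, with latent stages preceding $A$, and with any incidence law. Under (2.9) it also gives $L\le L_0+P(\tau)$. So the capacity constraint $L\le\widehat L$ of [1], where $\widehat L>L_0$, holds for all transmission rates if $P(\tau)\le\widehat L-L_0$.

### 2.3 Obstructions

**Lemma 2.6.** *For every schedule, the space of silent solutions and the kernel of $\Lambda_u$ have dimension at most one.*

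**Proof.** If $\Lambda_u(c,w)=0$, the corresponding $q$ is silent and determines $(c,w)$. It is therefore enough to consider silent solutions. By (2.4), these are determined by $(q_L(T),q_R)$.

If their space had dimension two, it would contain solutions with $(q_L,q_R)=(1,1)$ and $(q_L,q_R)=(e^{\mu_Lt},0)$. By (2.4), $l_A$ would have a Lipschitz representative. Substituting (2.4) into the equation for $q_I$ would give, respectively,
$$l_A'=k_2(l_A+\mu_A+\sigma),\qquad l_A'=(k_2-\mu_L)l_A+\sigma l_I.$$
Their difference is $0=k_2\mu_A+\sigma\mu_I+\mu_Ll_A$, which is impossible. $\square$

**Theorem 2.7.** (a) *No schedule determines a quantity with $(c_1,c_3)\ne(0,0)$.*

(b) *No schedule determines two quantities with linearly independent coefficient vectors.*

(c) *A constant schedule determines no nonzero combination of $A_0,I_0$, and no nonzero combination of $A(T),I(T)$. Moreover, given an interior solution, every pair near its $(A_0,I_0)$ is the initial value of a solution with the same $\beta_A$, $L(T)$ and $R(T)$.*

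**Proof.** Parts (a) and (b) follow from Proposition 2.2 and Lemma 2.6.

Let $u$ be constant and $q$ silent. Then $q_L=q_R+\alpha e^{\mu_Lt}$ for some $\alpha$, and by (2.4)
$$\sigma q_I=-(l_A+\mu_A)q_R-l_A\alpha e^{\mu_Lt}.$$
The constant terms in the equation for $q_I$ give $k_2(l_A+\mu_A+\sigma)q_R=0$, so $q_R=0$. Hence $q_I$ is a multiple of $e^{\mu_Lt}$, and it vanishes at one endpoint only if it vanishes at both. Proposition 2.2 now gives the first assertion of (c).

Consequently no nonzero linear form in $(a_0,i_0)$ vanishes on $\mathcal N_u$. The projection $\mathcal N_u\to\mathbb R^2$ is therefore onto. We choose a linear right inverse and apply Lemma 2.1. $\square$

Thus, for data generated by an interior solution, the two misfit terms in the identification problem of [1] can be made zero on an open set of pairs $(A_0,I_0)$.

## 3 Problem $(D_\delta)$

Throughout this section we assume (1.5). We use repeatedly that the set of schedules is sequentially weak* compact in $(L^\infty(0,T))^2$. Moreover, if $u^n\to u$ weak* and the final values converge, then the solutions of (2.2) converge uniformly. Indeed, they are bounded in $W^{1,\infty}$ and the coefficients are affine in $u$, so every uniform limit point solves the limit system.

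### 3.1 Preliminary estimates

Fix $\rho>0$ with $6\rho<N_0-BT$, and put
$$\|(x_1,x_2,g)\|=\rho|x_1|+\rho|x_2|+\frac B2\|g\|_{L^1},\qquad |w|=|w_1|+|w_2|,$$
$$\mathcal B=\{z\in Z;\ |a_0|\le\rho,\ |i_0|\le\rho,\ |h|\le B/2\}.$$
The next lemma is the standard duality argument of optimal recovery [12].

**Lemma 3.1.** *For every $u$, $Q$ and $\delta\ge0$,*
$$E_\delta(Q;u)\ge\inf_{w\in\mathbb R^2}\big\{\delta|w|+\|\Lambda_u(c,w)\|\big\}.\tag{3.1}$$

**Proof.** For $z\in\mathcal B$ consider
$$(A_0,I_0,j)=(2\rho,2\rho,B/2)\pm z.\tag{3.2}$$
Both triples satisfy $0\le j\le B$, $\min I>0$ and $S\ge N_0-6\rho-BT>0$. They are solutions with $\beta_A=0$ and $\beta_I=j/(SI)$. If $|\ell(T)|,|r(T)|\le\delta$, the exact data of their midpoint are admissible for both. Hence $E_\delta(Q;u)\ge Q(z)$.

The supremum of $Q(z)$ over such $z$ equals
$$\sup_{z\in\mathcal B}\inf_w\{Q(z)+w_1\ell(T)+w_2r(T)+\delta|w|\}.$$
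The expression in braces is convex and continuous in $w$. It is affine and weak* continuous in $z$ on the weak* compact convex set $\mathcal B$. Under these conditions the minimax theorem [13] allows us to exchange the supremum and the infimum. Then (2.5) gives (3.1). $\square$

By (2.4) and continuity, every silent solution satisfies
$$gq_L\le0,\qquad|g|\le|q_L|\quad\text{on }[0,T],\qquad\text{where } g:=\sigma q_I+\mu_Aq_R.\tag{3.3}$$

**Lemma 3.2.** *Let $q$ be silent, with $q_I(0)=0$ or $q_I(T)=0$, and let $M=|q_L(T)|+|q_R|$. Then, on $[0,T]$,*
$$q_Lq_R\le0,\qquad|q_L(t)|+|q_R|=Me^{-\mu_L(T-t)}.\tag{3.4}$$

**Proof.** This is clear if $q_R=0$. Otherwise normalize $q_R=1$. At an endpoint where $q_I=0$ we have $g=\mu_A>0$, so $q_L<0$ there by (3.3). Thus $q_L=1-\alpha e^{\mu_Lt}$ with $\alpha>0$, and it suffices to prove $q_L(0)\le0$.

Suppose $q_L(0)>0$. Then $q_L$ has a zero $t_1\in(0,T)$. On $[0,t_1)$ we have $g\le0$, hence $q_I<0$ and
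$$q_I'=k_2q_I-l_Iq_L-\mu_I<0.$$
Therefore $g(t_1)<g(0)\le0$. This contradicts $|g(t_1)|\le|q_L(t_1)|=0$. $\square$

### 3.2 The optimal accuracy

**Theorem 3.3.** *Assume* (1.5). *As $\delta\to0$,*
$$E_\delta(I(T))\sim\max\Big\{\sigma,\frac1{P(T)}\Big\}\,\delta,\qquad E_\delta(I_0)\sim Ke^{\mu_LT}\delta,\tag{3.5}$$
$$E_\delta(A(T))\sim\sqrt{B\delta},\qquad E_\delta(A_0)\sim e^{\mu_LT/2}\sqrt{B\delta}.\tag{3.6}$$
*Here $K$ is independent of $B$ and satisfies*
$$\min\Big\{\gamma,\frac\sigma{\mu_A}\Big\}\le K\le\gamma,\qquad\gamma:=\sigma+\frac{1+\mu_A}{1-e^{-\mu_IT}}.$$
*In particular, $K=\gamma$ if $\gamma\mu_A\le\sigma$.*

**Proof.** By Lemma 3.1, for any $Q$ and any positive $\delta_n\to0$ there are $u^n,w^n$ with
$$\delta_n|w^n|+\|\Lambda_{u^n}(c,w^n)\|\le E_{\delta_n}(Q)+\delta_n^2.\tag{3.7}$$

*Step 1: reduction for $Q=I(T)$ and $Q=I_0$.* Let $m(Q)$ be the infimum of $|w|$ over all $u,w$ with $\Lambda_u(c,w)=0$. It is finite by Theorems 2.3 and 2.4. Formula (2.6) gives $E_\delta(Q)\le m(Q)\delta$.

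Choose $\delta_n$ realizing $\liminf E_\delta(Q)/\delta$. By (3.7), $w^n$ is bounded and $\Lambda_{u^n}(c,w^n)\to0$. A limit point $(u,w)$ satisfies $\Lambda_u(c,w)=0$, and $|w|$ does not exceed this lower limit. Hence $E_\delta(Q)/\delta\to m(Q)$.

*Step 2: the value of $m(I(T))$.* Take (2.9) with $P(\tau)=\min\{P(T),1/\sigma\}$. The silent solution $e^{-\mu_L(T-t)}(0,p,-1,0)/P(\tau)$ shows that $m(I(T))\le1/P(\tau)$.

Conversely, let $q$ be silent for some schedule, with $q_I(0)=0$ and $q_I(T)=1$, and let $M=|q_L(T)|+|q_R|$. By (3.3),
$$\sigma\le|q_L(T)|+\mu_A|q_R|\le M.$$
By (3.4) and $\mu_I\le1$,
$$|q_I'|\le(1+\mu_I)|q_I|+Me^{-\mu_L(T-t)}.$$
Gronwall's lemma gives $1\le MP(T)$. This proves the first relation in (3.5).

*Step 3: bounds for $m(I_0)$.* The silent solution of Theorem 2.4, divided by $-d(0)$, gives
$$m(I_0)\le be^{\mu_LT}/d(0)=\gamma e^{\mu_LT}.$$
Conversely, let $q$ be silent with $q_I(T)=0$ and $x:=q_I(0)\ne0$. We must bound $M/|x|$ from below.

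First, $q_R\neq0$. Otherwise we could assume $q_L\le0$. Then $q_I\ge0$ by (2.4) and $q_I'\ge0$ by (2.2), which forces $q_I\equiv0$.

Normalize $q_R=1$. By Lemma 3.2, $q_L\le0$, so (3.3) gives $0\le\sigma x+\mu_A\le|q_L(0)|$. By (3.4),
$$Me^{-\mu_LT}\ge1+\mu_A+\sigma x\ge1.$$
If $x<0$, then $|x|\le\mu_A/\sigma$, and so $M/|x|\ge e^{\mu_LT}\sigma/\mu_A$. If $x>0$, then
$$x=\int_0^Te^{-\int_0^tk_2}(l_Iq_L+\mu_I)\,dt\le1-e^{-\mu_IT},$$
and so $M/x\ge\gamma e^{\mu_LT}$. This completes (3.5).

*Step 4: upper bounds in* (3.6). Take $l_I=0$ and $q_I=q_R=0$, and put $k=\sigma+\mu_A+1$.

For $A(T)$, let $l_A$ be the indicator of $[T-\varepsilon,T]$, and take
$$q_L=-Me^{-\mu_L(T-t)},\qquad q_A(t)=M\int_{T-\varepsilon}^te^{k(t-s)-\mu_L(T-s)}ds\quad(t\ge T-\varepsilon).$$
For $A_0$, let $l_A$ be the indicator of $[0,\varepsilon]$, and take
$$q_L=Me^{\mu_Lt},\qquad q_A(t)=M\int_t^\varepsilon e^{k(t-s)+\mu_Ls}ds\quad(t\le\varepsilon).$$
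In both cases set $q_A=0$ elsewhere. These functions solve (2.2). Choose $M$ so that $q_A(T)=1$, respectively $q_A(0)=1$. Then
$$M=\varepsilon^{-1}(1+O(\varepsilon)),\qquad\|q_A\|_{L^1}=\tfrac\varepsilon2(1+O(\varepsilon)).$$
The integral of (2.3) expresses the target through $L_0$, $L(T)$ and $\int q_Aj$. Replacing $L(T)$ by $y_1$ and $j$ by $B/2$ gives an error at most
$$(\chi\delta/\varepsilon+B\varepsilon/4)(1+O(\varepsilon)),$$
where $\chi=1$ for $A(T)$ and $\chi=e^{\mu_LT}$ for $A_0$. We take $\varepsilon=2\sqrt{\chi\delta/B}$.

*Step 5: the lower bound for $A_0$.* Let $q^n$ be the dual solutions in (3.7), and let $M_n=|w^n|$. By Step 4 the right side of (3.7) tends to zero. Therefore
$$q_A^n(0)\to-1,\qquad q_I^n(0)\to0,\qquad\|q_A^n\|_{L^1}\to0.$$
We have $M_n\to\infty$, since otherwise a uniform limit would have both $q_A\equiv0$ and $q_A(0)=-1$. Along a subsequence, $q^n/M_n$ converges uniformly to a silent $q$ with $q_I(0)=0$ and $|q_L(T)|+|q_R|=1$. Since $\mu_A\le1$,
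$$|(q_A^n)'|\le k|q_A^n|+\sigma|q_I^n|+|q_L^n|+|q_R^n|.$$
The right side, divided by $M_n$, converges uniformly to a continuous function. By Lemma 3.2, its value at $0$ is $e^{-\mu_LT}$.

Fix $\eta>e^{-\mu_LT}$. There is $t_0>0$ such that $|(q_A^n)'|\le\eta M_n$ on $[0,t_0]$ for large $n$. Hence $\|q_A^n\|_{L^1}\ge q_A^n(0)^2/(2\eta M_n)$, and (3.7) gives
$$E_{\delta_n}(A_0)+\delta_n^2\ge\delta_nM_n+\frac{B\,q_A^n(0)^2}{4\eta M_n}\ge|q_A^n(0)|\sqrt{B\delta_n/\eta}.$$
The sequence $\delta_n$ and the number $\eta>e^{-\mu_LT}$ were arbitrary, so the bound follows.

The lower bound for $A(T)$ is contained in the next proof. $\square$

### 3.3 Continuous observation and simultaneous identification

**Theorem 3.4.** *Assume* (1.5). *As $\delta\to0$,*
$$E^{\rm cont}_\delta(A(T))\sim E_\delta(A(T))\sim\sqrt{B\delta}.$$
*If moreover $\sigma P(T)\ge1$, then*
$$E^{\rm cont}_\delta(I(T))\sim E_\delta(I(T))\sim\sigma\delta.$$

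**Proof.** The upper bounds were obtained in Steps 1, 2 and 4. For the lower bounds take $a_0=i_0=0$, with $h=B/2$ on $[T-\varepsilon,T]$ and $h=0$ elsewhere. By (2.1), uniformly in the schedule,
$$a(t)=\tfrac B2(t-T+\varepsilon)^+(1+O(\varepsilon)),\qquad i(T)=\tfrac14\sigma B\varepsilon^2(1+O(\varepsilon)),$$
and $0\le i\le\sigma B\varepsilon^2/4$. Since $l_A,\mu_A\le1$, it follows that
$$0\le\ell(t),\,r(t)\le\tfrac14B\varepsilon^2(1+C\varepsilon),\qquad t\in[0,T],$$
with $C$ independent of the schedule. Choose $\varepsilon$ so that the last bound equals $\delta$.

The entire curves $L,R$ of the midpoint in (3.2) are then admissible data for both solutions. So every estimator has worst-case error at least $a(T)\sim\sqrt{B\delta}$ for $A(T)$, and at least $i(T)\sim\sigma\delta$ for $I(T)$. $\square$

**Theorem 3.5.** *Assume* (1.5), *and let $Q_1,Q_2$ have linearly independent coefficient vectors $c^1,c^2$. Then*
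$$\inf_u\max\{E_0(Q_1;u),E_0(Q_2;u)\}>0.$$

**Proof.** Otherwise Lemma 3.1 gives $u^n\to u$ weak* and $w^{1,n},w^{2,n}$ such that $\Lambda_{u^n}(c^\nu,w^{\nu,n})\to0$ for $\nu=1,2$. Let $V_n\subset\mathbb R^6$ be the plane spanned by the vectors $(c^\nu,w^{\nu,n})$.

A unit vector $\sum\alpha_\nu(c^\nu,w^{\nu,n})$ of $V_n$ satisfies $|\sum\alpha_\nu c^\nu|\le1$, so its coefficients are bounded independently of $n$. Thus $\Lambda_{u^n}$ tends to zero on orthonormal bases of $V_n$. A limit of these bases consists of two orthonormal vectors in $\ker\Lambda_u$, contrary to Lemma 2.6. $\square$

## 4 A finite population

We now drop the mass-action law and consider $n$ individuals, none of whom is isolated at time $0$. What happens after isolation plays no role, so we make $L$ absorbing. We write $D$ for the number isolated during $(0,T]$, and $I(T)$ for the number in class $I$ at time $T$.

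An *epidemic* is any right-continuous process of the individual states, adapted to some filtration, with the following properties.

- Relative to this filtration, each individual makes the transitions $A\to I$, $A\to L$, $A\to R$, $I\to L$, $I\to R$ with intensities $\sigma$, $l_A(t)$, $\mu_A$, $l_I(t)$, $\mu_I$. No two such transitions in the population are simultaneous.
- The only other transitions are $S\to A$. They occur at arbitrary stopping times, which may coincide.

This includes any contact network and any behavioral reaction that affects only transmission. Assumption (1.5) is not needed here.

**Theorem 4.1.** *Let the schedule satisfy $l_A=\sigma p$, where $p$ solves* (2.7) *with $\mu_L=0$, and suppose $\bar p:=p(T)>0$. For every epidemic,*
$$\mathbb E\big[(1+\theta\bar p)^{I(T)}(1-\theta)^D\big]=1,\qquad\theta\in\mathbb R.\tag{4.1}$$
*Consequently $\widehat I=D/\bar p$ satisfies*
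$$\mathbb E\widehat I=\mathbb EI(T),\qquad\mathbb E\big(\widehat I-I(T)\big)^2=(1+1/\bar p)\,\mathbb EI(T).\tag{4.2}$$
*For $\alpha\in(0,1)$, with probability at least $1-\alpha$ the number $I(T)$ belongs to*
$$\Big\{m\ge0;\ (m+D+1)\binom{m+D}{D}\frac{\bar p^{\,D}}{(1+\bar p)^{m+D}}>\alpha\Big\}.\tag{4.3}$$

**Proof.** Let $Y_k(t)$ equal $p(t)$ if individual $k$ is in $I$, equal $-1$ if it is in $L$, and equal $0$ otherwise. Infection does not change $Y_k$. Its drift is $\sigma p-l_A=0$ in state $A$, and $p'-\mu_Ip-l_I(1+p)=0$ in state $I$.

Thus the $Y_k$ are bounded martingales of finite variation, starting at zero and without common jumps. By the product rule, $\prod_k(1+\theta Y_k)$ is a martingale. This is (4.1).

The coefficient of $\theta$ gives $\mathbb E(\bar pI(T)-D)=0$. The coefficient of $\theta^2$ gives
$$\mathbb E(\bar pI(T)-D)^2=\mathbb E\sum_kY_k(T)^2=\mathbb E(\bar p^2I(T)+D).$$
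These imply (4.2).

For (4.3) we use Robbins' mixture argument [14]. Put $\theta=1-x(1+\bar p)/\bar p$ in (4.1) and integrate over $x\in(0,1)$. The reciprocal of the expression in (4.3), evaluated at $m=I(T)$, then has mean one. Markov's inequality completes the proof. $\square$

The *case record* lists who was isolated, when, and from which class. It does not include undetected recoveries. Define
$$\mathcal R_n=\inf_u\ \inf_{\widehat I}\ \sup\frac{\mathbb E(\widehat I-I(T))^2}{\mathbb EI(T)}.$$
Here $\widehat I$ is any measurable function of the case record, and the supremum is over all epidemics with $\mathbb EI(T)>0$.

**Theorem 4.2.** *For every $T>0$,*
$$\lim_{n\to\infty}\mathcal R_n=1+\lambda_*,\qquad\lambda_*:=\max\Big\{\sigma,\ \frac{1+\mu_I}{e^{(1+\mu_I)T}-1}\Big\}.$$
*Take the schedule* (2.9) *with $\mu_L=0$ and $P(\tau)=1/\lambda_*$. Under it, the estimator $\lambda_*D$ has normalized risk exactly $1+\lambda_*$ for every $n$ and every epidemic with $\mathbb EI(T)>0$.*

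**Proof.** The last assertion follows from (4.2), and it gives $\mathcal R_n\le1+\lambda_*$.

For the lower bound, select each individual independently with probability $\vartheta$. Either place the selected individuals in $I$ at time $0$, or infect them at time $T-\varepsilon$. Nobody else is infected, and the individuals evolve independently. Let $\pi$ and $v$ be the probabilities that a selected individual is in $L$, respectively in $I$, at time $T$.

In the first case,
$$v\ge e^{-(1+\mu_I)T},\qquad\frac\pi v=\int_0^Tl_I(t)e^{\int_t^Tk_2}dt\le\frac{e^{(1+\mu_I)T}-1}{1+\mu_I}.$$
In the second case,
$$\pi\le\varepsilon,\qquad v\ge\sigma\varepsilon\, e^{-(1+\sigma+\mu_A+\mu_I)\varepsilon}.$$
Given $0<\lambda<\lambda_*$, we can therefore fix one construction for which $v\ge\lambda\pi$ and $v\ge v_0>0$ under all schedules.

Suppose that, along a sequence $n\to\infty$, some schedules and estimators have worst normalized risk at most $\Gamma$. Given $(D,I(T))$, the case record consists of a uniformly chosen set of $D$ individuals with independent marks (time and class of origin). Its law depends neither on $\vartheta$ nor on $I(T)$. By Jensen's inequality, on this family of epidemics we may assume that the estimators are functions $\phi_n(D)$.

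Pass to a subsequence along which $\pi_n\to\pi$, $v_n\to v$, and $\phi_n(y)\to\phi(y)\in[-\infty,\infty]$ for each integer $y\ge0$. Take $\vartheta=m/n$ with $m>0$ fixed. Then $(D,I(T))$ converges in law to independent Poisson variables with means $m\pi$ and $mv$. Fatou's lemma gives
$$\Gamma\ge1+\sum_{y\ge0}e^{-m\pi}\frac{(m\pi)^y}{y!}\,\frac{(\phi(y)-mv)^2}{mv},$$
where terms of zero probability are omitted.

We finish with the classical Bayes argument for a Poisson mean. Integrate against $se^{-sm}dm$, with $s>0$. The integral of the $y$-th term is smallest for $\phi(y)=vy/(\pi+s)$, and it then equals $vs\pi^y/(\pi+s)^{y+2}$. Summing over $y$ gives
$$\Gamma\ge1+\frac v{\pi+s}.$$
Letting $s\to0$ gives $\Gamma\ge1+\lambda$, and $\lambda<\lambda_*$ was arbitrary. $\square$

## 5 Conclusions

Whether the two measurements of [1] identify an undetected class depends on how the detection rates vary between them. Constant rates identify none of the four hidden numbers. A suitable schedule identifies $I_0$ or $I(T)$ exactly. Under (1.5), other schedules recover $A_0$ or $A(T)$ with an error of order $\sqrt\delta$. The target must be chosen in advance, since one schedule cannot serve two of these purposes with arbitrary accuracy.

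For example, take $\sigma=0.2$ and $\mu_A=\mu_I=\mu_L=0.1$ per day. The schedule $l_I=1$, $l_A(t)=0.2(e^t-1)$, applied for $T=\ln6\approx1.8$ days, gives
$$I(T)=\tfrac15\big(L(T)-L_0e^{-0.1T}\big)$$
for every transmission rate. By Theorem 3.4, no schedule combined with continuous observation has a smaller worst-case error to first order in $\delta$.

The results require known progression, recovery and detection rates, and exponentially distributed natural stage durations. The optimality statements concern schedules fixed in advance. When $\gamma\mu_A>\sigma$, we have characterized the constant $K$ in Theorem 3.3 and bounded it on both sides, but have not evaluated it.

## References

[1] G. Marinoschi, Identification and control of SARS-CoV-2 epidemic model parameters, arXiv:2009.13470.

[2] P. Magal, G. Webb, The parameter identification problem for SIR epidemic models: identifying unreported cases, J. Math. Biol. 77 (2018), 1629–1648.

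[3] F. Hamelin, A. Iggidr, A. Rapaport, G. Sallet, M. Souza, About the identifiability and observability of the SIR epidemic model with quarantine, 22nd IFAC World Congress (2023), 4025–4030.

[4] F. Hamelin, A. Iggidr, A. Rapaport, G. Sallet, Identifiability and observability in epidemiological models – a survey, arXiv:2011.12202.

[5] M. Pollicott, H. Wang, H. Weiss, Recovering the time-dependent transmission rate from infection data via solution of an inverse ODE problem, arXiv:0907.3529.

[6] M. L. J. Hautus, Strong detectability and observers, Linear Algebra Appl. 50 (1983), 353–368.

[7] D. Bichara, N. Cozic, A. Iggidr, On the estimation of sequestered infected erythrocytes in Plasmodium falciparum malaria patients, Math. Biosci. Eng. 11 (2014), 741–759.

[8] D. Acemoglu, A. Fallah, A. Giometto, D. Huttenlocher, A. Ozdaglar, F. Parise, S. Pattathil, Optimal adaptive testing for epidemic control: combining molecular and serology tests, arXiv:2101.00773.

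[9] P. M. Schnell, M. Wascher, G. A. Rempala, Overcoming repeated testing schedule bias in estimates of disease prevalence, arXiv:2304.08559.

[10] J. Lee, J. Yang, G. A. Rempala, P. M. Schnell, A counterfactual framework for estimating infectious disease prevalence under repeated testing with symptomatic and contact-tracing components, arXiv:2609.09389.

[11] M. Shinbrot, On the analysis of linear and nonlinear systems, Trans. ASME 79 (1957), 547–552.

[12] C. A. Micchelli, T. J. Rivlin, A survey of optimal recovery, in: Optimal Estimation in Approximation Theory, Plenum, New York, 1977, 1–54.

[13] M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958), 171–176.

[14] H. Robbins, Statistical methods related to the law of the iterated logarithm, Ann. Math. Statist. 41 (1970), 1397–1409.
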